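# FO(FD) and Level Mappings: Refutations That Keep the Mappings Apart Can Be Exponential in the Nesting Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hou, De Cat and Denecker reduce nested fixpoint definitions to difference logic, using one level mapping per definition. We add justification selectors, which repair an unsoundness at depth three, and study the cost of proving that an atom is false. Consider clausal refutations in which each atom is a selector or concerns a single level mapping. For propositional definitions without open atoms, of size $N$ and fixed even depth $d\ge4$, with levels bounded by $N$, the worst-case length using difference constraints lies between $N^{d/2-1-o(1)}$ and $O(N^{d/2+1})$. If atoms may be arbitrary predicates of one mapping, as in bit-level encodings, length $N^{d/4-1/2-o(1)}$ is still necessary. For unrestricted depth both lower bounds become $2^{N^{\Omega(1)}}$. Atoms that compare several mappings at once give quadratic length at every depth.

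## 1 Introduction

A rule-based logic can be implemented by a dedicated solver, or by a translation into a language for which solvers exist. Level mappings are a standard device for the second approach. They attach an integer to each defined atom and require it to decrease along justifications. Niemelä (2008) and Janhunen et al. (2009) used them to translate logic programs into difference logic.

Hou, De Cat and Denecker (2010) carried this method over to FO(FD), the extension of classical logic with nested least and greatest fixpoint definitions. Every definition in the nesting receives its own level mapping. A ground definition of size $N$ and depth $d$ then yields $O(dN)$ constraints, each about a single mapping. The authors also propose stronger constraints, which fix the level of a head exactly, and a decomposition into strongly connected components.

We ask how efficient this approach can be made by improving the solver. The task is the simplest one available: given a definition without open atoms, refute the claim that one of its false atoms is true. The solver may learn clauses, make ideal choices and introduce new atoms. The restriction is that no new atom combines two level mappings or mentions a *selector*, an atom recording which body atom justifies a head.

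For fixed depth $d=2h\ge4$ and levels bounded by $N$, we obtain the following worst-case refutation lengths.

| New atoms allowed | Lower bound | Upper bound |
|---|---|---|
| difference constraints within one mapping | $N^{h-1-o(1)}$ | $O(N^{h+1})$ |
| arbitrary predicates of one mapping | $N^{(h-1)/2-o(1)}$ | $O(N^{h+1})$ |
| comparisons in several mappings at once | | $O(N^2)$ |

The second row is the main result. It covers linear and nonlinear arithmetic, binary and unary encodings, and any circuit applied to one mapping. None of these removes the depth from the exponent. The lower bounds persist when the level of each head is fixed exactly by its selected body atom, and the hard definitions are strongly connected.

Section 2 describes the translation and the refutations. Section 3 proves the upper bounds. The hard definitions are built in Section 4 and analysed in Section 5. Section 6 draws consequences for solvers, and Section 7 discusses related work.

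## 2 Fixpoint definitions and their level mappings

### 2.1 Syntax and semantics

We consider propositional fixpoint definitions that are *closed*, meaning that they have no open atoms. Every atom heads one rule, whose body is a disjunction or a conjunction of atoms. A single atom counts as a disjunction.

The nesting is a chain in which least fixpoint definitions (LFDs) and greatest fixpoint definitions (GFDs) alternate. The *depth* is the length of the chain, and the *size* $N$ is the number of symbol occurrences. An atom is *local* in the innermost definition containing its rule. It is *defined* in that definition and in all enclosing ones. We list the LFDs from the outside as $\Delta_1,\dots,\Delta_h$, and assume $h\ge1$.

**Definition 2.1.** A *refuting graph* is a directed graph on a set of atoms such that:

1. the successors of a disjunctive head are all its body atoms;
2. a conjunctive head has one successor, which is a body atom;
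3. on every cycle, the outermost definition in which an atom of the cycle is local is an LFD.

A closed definition has a unique model. We use the standard game characterization of this model (Emerson and Jutla 1991): an atom is false iff it belongs to a refuting graph. The dual statement characterizes the true atoms.

### 2.2 Reduction to difference logic

In the reduction of Hou et al., each level mapping may justify a disjunctive head by a different body atom. This admits spurious models.

**Example 2.2.** All atoms are false in
$$\big\lfloor\, w\leftarrow g,\ \big\lceil\, g\leftarrow u,\ \lfloor\, u\leftarrow v\lor w,\ \ v\leftarrow u\,\rfloor\,\big\rceil\,\big\rfloor .$$
Yet the constraints can be satisfied with all atoms true. The outer mapping gives level 1 to $w$ and level 0 to the rest, and justifies $u$ by $v$. The innermost mapping gives level 1 to $v$ and level 0 to $u$, and justifies $u$ by $w$, which is open there.

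We therefore make the choice explicit, as Heljanko et al. (2012) do for parity games. Fix a *level bound* $R\in\mathbb N\cup\{\infty\}$. For each atom $p$ defined in $\Delta_j$ there is an integer variable $l_j(p)$ with values in $[0,R]$. These variables form the *level mapping* $l_j$. Let $\delta_j(p)$ be 1 if $p$ is local in $\Delta_j$, and 0 otherwise.

**Definition 2.3.** The translation $DL(\mathcal D)$ has a *selector* $s_{p,q}$ for each head $p$ and each of its body atoms $q$. It consists of:

1. the completion of $\mathcal D$, and the clauses $\neg p\supset l_j(p)\le0$;
2. the clauses $s_{p,q}\supset p$ and $s_{p,q}\supset q$;
3. the *choice clause* $p\supset\bigvee_q s_{p,q}$ for a disjunctive rule, and all clauses $p\supset s_{p,q}$ for a conjunctive rule;
4. the clause $s_{p,q}\supset l_j(p)\ge l_j(q)+\delta_j(p)$, whenever $p$ and $q$ are both defined in $\Delta_j$.

The optional *strong constraints* are, for a disjunctive head $p$ defined in $\Delta_j$,
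$$s_{p,q}\supset l_j(p)\le\begin{cases}l_j(q)+\delta_j(p)&\text{if $q$ is defined in }\Delta_j,\\ 0&\text{otherwise.}\end{cases}$$
The translation also contains the dual clauses, in which false atoms are justified using separate selectors and one mapping per GFD.

For $R\ge N$ the translation is correct. Item 4 excludes selected cycles whose outermost definition is an LFD. Conversely, given a selection without such cycles and with one selected atom per true disjunctive head, let $l_j(p)$ be the largest sum of $\delta_j$ over the sources of the edges of a selected path from $p$ inside $\Delta_j$. The dual clauses are treated in the same way.

### 2.3 Refutations

**Definition 2.4.** A *refutation* of a clause set $F$ is a sequence of clauses, called *lines*, that ends in the empty clause. Each line belongs to $F$ or is a consequence of at most two earlier lines, over assignments with levels in $[0,R]$. The *length* is the number of lines.

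- In a *difference refutation*, every atom is a defined atom, a selector, a bound $x\ge c$, or a constraint $x-y\ge c$ with $x,y$ from the same mapping.
- In a *separated refutation*, every atom is a selector, or an arbitrary predicate of the defined atoms and the variables of one mapping.

Every difference refutation is separated. A clause may contain atoms about many different mappings, and any valid clause may be introduced in one step.

## 3 Upper bounds

Let $r$ be a false atom of a closed definition $\mathcal D$, and fix a refuting graph containing it. The first bound imitates the progress measure algorithm of Jurdziński (2000).

**Proposition 3.1.** For finite $R$, the set $DL(\mathcal D)\cup\{r\}$ has a difference refutation of length $O(hN(R+1)^h)$.

*Proof.* Let $p$ be an atom of the graph. For a vector $c$ with an entry in $[0,R]$ for each LFD in which $p$ is defined, put
$$C(p,c)=\neg p\lor\bigvee_j l_j(p)>c_j .$$
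For an edge $p\to q$, define a vector $c'$ for $q$ by $c'_j=c_j-\delta_j(p)$ if $p$ is defined in $\Delta_j$, and $c'_j=R$ otherwise. If an entry is negative, $C(q,c')$ is valid. From $C(q,c')$ and items 2 and 4 we derive $\neg s_{p,q}\lor C(p,c)$ in $O(h)$ steps. These clauses and item 3 give $C(p,c)$.

The dependencies between these derivations are acyclic. A cycle would project to a closed walk whose outermost definition is some $\Delta_j$. Along this walk $c_j$ never increases, and it decreases at least once. Hence all the clauses can be derived, including $C(r,(R,\dots,R))$, which is equivalent to $\neg r$. ∎

A *joint comparison* is a predicate $q\land\bigwedge_{j\le i}l_j(p)\ge l_j(q)+\varepsilon_j$, with all $\varepsilon_j\in\{0,1\}$. The next proof adapts the elimination argument of Stålmarck (1996). Related arguments for games appear in Atserias and Maneva (2011) and Beckmann et al. (2014).

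**Proposition 3.2.** If joint comparisons are also allowed as atoms, $DL(\mathcal D)\cup\{r\}$ has a refutation of length $O(N^2)$, for every $R$.

*Proof.* To a nonempty walk $w$ from $p$ to $q$ associate the following joint comparison $[w]$. The index $j$ ranges over the LFDs in which all atoms of $w$ are defined, and $\varepsilon_j=1$ iff some edge of $w$ starts at an atom local in $\Delta_j$. Then $[w]\land[w']$ implies $[ww']$, and $[w]$ is unsatisfiable if $w$ is closed.

List the atoms of the graph as $p_1,\dots,p_t$. Let $C_i(p)$ be the disjunction of $\neg p$ and all $[w]$ such that $w$ leads from $p$ into $\{p_1,\dots,p_i\}$. The clauses $C_t(p)$ follow from items 2–4 in $O(hN)$ steps altogether. Each $C_{i-1}(p)$ is a consequence of $C_i(p)$ and $C_i(p_i)$. Finally, $C_0(r)$ is $\neg r$. ∎

## 4 A family of hard definitions

In the definitions below, the mappings $l_2,\dots,l_h$ act as the digits of a counter. The mapping $l_1$ determines which atoms carry meaningful counter values. We will show that a line of a short separated refutation can follow only a few of these values, so that the refutation has to count down through almost the whole range.

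Fix $h\ge2$ and $k,m\ge1$, and put
$$K=2^k,\qquad \lambda=hk,\qquad \tau=12h^2\lambda,\qquad W=81h\lambda\tau,\qquad n=3000W .$$
Thus $n=O(h^5k^2)$.

### 4.1 Construction

A *private successor* of a set $I$ of nodes in a digraph is a node outside $I$ with exactly one predecessor in $I$.

**Lemma 4.1.** There is a loopless digraph on $[n]$, with in-degrees and out-degrees at most 8, in which every set $I$ with $|I|\le6W$ has at least $|I|$ private successors.

*Proof.* Take the arcs of eight independent random permutations. For $1\le s\le6W=n/500$, the probability that the arcs starting in some $s$-set have at most $5s$ distinct heads is at most
$$\binom ns\binom n{5s}(5s/n)^{8s}\le\big(125e^6(s/n)^2\big)^s\le4^{-s}.$$
So for some choice this happens for no $s$. Then at least $2s$ heads of the $8s$ arcs are hit exactly once, and at least $s$ of those lie outside the set. Delete loops and repeated arcs. ∎

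Call the nodes of this digraph *groups*. Give each group $3m$ *vertices*, divided into three *blocks* of size $m$. Write $u\to v$ if the group of $v$ is a successor of the group of $u$.

The definition $\mathcal D_{h,k,m}$ is a chain $\Delta_1,\nabla_1,\dots,\Delta_h,\nabla_h$, where the $\nabla_j$ are GFDs. We use *delay atoms* $\langle q\rangle_j^c$. They are local in $\Delta_j$ and have the rules $\langle q\rangle_j^c\leftarrow\langle q\rangle_j^{c-1}$, where $\langle q\rangle_j^0$ means $q$. Only the delay atoms needed below are included.

For all vertices $u$, all $2\le j\le h$ and all $1\le b\le k$, the remaining rules are
$$\begin{array}{ll}
p_u\leftarrow t_{u,h,k}\lor\displaystyle\bigvee_{u\to v}\ \bigvee_{2\le j'\le h}\langle p_v\rangle_{j'}^1 &\text{local in }\nabla_h,\\[2mm]
t_{u,j,b}\leftarrow t_{u,j,b-1}\lor\langle t_{u,j,b-1}\rangle_j^{2^{b-1}} &\text{local in }\nabla_j,\\[1mm]
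t_{u,j,0}\leftarrow t_{u,j-1,k} &\text{local in }\nabla_j,\\[1mm]
r\leftarrow\displaystyle\bigvee_v\langle p_v\rangle_1^1 &\text{local in }\nabla_1,
\end{array}$$
where $t_{u,1,k}$ means $r$.

The depth is $2h$, the size is $O(hnm(m+K))$, and the dependency graph is strongly connected. A cycle through a $t$-atom or through $r$ contains an atom local in $\Delta_1$. Any other cycle alternates between $p$-atoms and delay atoms. So the whole dependency graph is a refuting graph, and every atom is false.

Let $F_{h,k,m}$ consist of $DL(\mathcal D_{h,k,m})$, the strong constraints, and the unit clause $r$. We assume $R\ge K$ in Sections 4 and 5. A lower bound for $F_{h,k,m}$ also holds without the strong constraints.

### 4.2 Almost satisfying assignments

Let $\Omega$ be the set of vectors $(x_2,\dots,x_h)$ consisting of the zero vector, the vector $(K-1,\dots,K-1)$ and the unit vectors. Then $|\Omega|\le2h$.

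A *restriction* declares one block of each group *free* and *freezes* each of the other two at a vector from $\Omega$. A random restriction makes these choices uniformly and independently. A given block is frozen at a given vector with probability at least $1/(3h)$. Two given blocks are frozen at given vectors with probability at least $1/(12h^2)$.

**Definition 4.2.** A *point* for a restriction is a tuple $(a,y_2,\dots,y_h)$ with $a\in[m]^n$ and $y_j:[n]\times[m]\to\{0,\dots,K-1\}$. It gives each vertex $u$ digits $x_1(u),\dots,x_h(u)$ as follows.

- The $a_i$-th vertex of the free block of group $i$ is *live*. We put $x_1(u)=0$ for live vertices and $x_1(u)=1$ for all others.
- For $j\ge2$, the $c$-th vertex of the free block of group $i$ has $x_j=y_j(i,c)$. A frozen vertex takes these digits from the vector of its block.

The *position vector* $z\in\{0,\dots,K^{h-1}-1\}^n$ of the point is given by $z_i=\sum_{j\ge2}y_j(i,a_i)K^{h-j}$. It *serves* group $i$ if $z_{i'}=z_i-1$ for some successor $i'$ of $i$.

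A point determines an assignment. All defined atoms are true, all dual selectors are false, and all GFD levels are 0. The other levels are:

- $l_j(p_u)=x_j(u)$ for all $j$, and $l_1(r)=1$;
- $t_{u,j,b}$ has $l_1=1$, has $l_{j'}=x_{j'}(u)$ for $1<j'<j$, and has $l_j=x_j(u)\bmod2^b$;
- $\langle q\rangle_j^c$ has $l_{j'}=l_{j'}(q)$ for $j'<j$, and $l_j=l_j(q)+c$.

All levels are at most $K$. The selectors are set as follows.

- A head with one body atom selects it.
- For $b\ge1$, the atom $t_{u,j,b}$ selects its delay atom if the bit of weight $2^{b-1}$ in $x_j(u)$ is 1, and its other body atom otherwise.
- The atom $r$ selects $\langle p_v\rangle_1^1$ iff $v$ is live.
- The atom $p_u$ selects $t_{u,h,k}$ iff $u$ is not live.
- The selector from $p_u$ to $\langle p_v\rangle_j^1$ is called a *link*. It is true iff $u$ and $v$ are both live or both frozen, and
$$x_{j'}(u)=x_{j'}(v)\ \ (j'<j),\qquad x_j(u)=x_j(v)+1,\qquad x_{j'}(u)=0\ \ (j'>j).\tag{1}$$

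**Lemma 4.3.** If a point falsifies a clause of $F_{h,k,m}$, then this is the choice clause of some $p_u$, and the position vector does not serve the group of $u$.

*Proof.* The completion, items 1 and 2, and the dual clauses hold by the choice of truth values and GFD levels. For a link, item 4 and the strong constraints together say exactly (1). For the other true selectors they follow directly from the listed levels.

Every head selects a body atom, except possibly $p_u$ for a live vertex $u$. Suppose its group $i$ has a successor $i'$ with $z_{i'}=z_i-1$. Then (1) holds for the live vertex $v$ of $i'$, with $j$ the index of the last nonzero digit of $u$. ∎

The *support* of a link literal is the pair of groups of $u$ and $v$. Freezing $v$ at zero and $u$ at the $j$-th unit vector makes the link true. Freezing both at zero makes it false. So a random restriction makes any given link literal true at all points with probability at least $1/(12h^2)$, through an event that depends only on its support.

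### 4.3 Slow descent

Both lower bounds will follow from the next lemma.

**Lemma 4.4.** Let $S\ge1$. Consider a family of *nodes*. Each node $\nu$ has a rank in $\{1,\dots,S+1\}$, a set $M_\nu$ of at most $W$ groups, and a set $Z_\nu$ of position vectors, membership in which depends only on the coordinates in $M_\nu$. Suppose that:

1. some node has $M_\nu=\emptyset$, and its $Z_\nu$ contains all position vectors;
2. for every node $\nu$ there are a group $i$ and a set $M'\supseteq M_\nu$ with $|M'|\le3W$ such that each $z\in Z_\nu$ serving $i$ lies in $Z_{\nu'}$ for some node $\nu'$ of smaller rank with $M_{\nu'}\subseteq M'$.

Then $S\ge K^{h-1}/n$.

*Proof.* For $|M|\le3W$, call $I$ *$M$-closed* if $|I|\le6W$ and all private successors of $I$ lie in $M$. By Lemma 4.1, such a set has $|I|\le|M|$. The union of two $M$-closed sets therefore has size at most $6W$. It is $M$-closed, since each of its private successors is private for one of the two sets. Hence there is a largest $M$-closed set $\mathrm{cl}(M)$, and it grows with $M$.

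*Claim.* Suppose $z$ serves all groups of $\mathrm{cl}(M)$. Let $I\supseteq\mathrm{cl}(M)$, with $|I|\le6W$ and $|I|\le\min z$. Then some $z'$ agrees with $z$ on $M$, serves all of $I$, and has $\min z'\ge\min z-|I|$.

We use induction on $|I|$. If $I=\mathrm{cl}(M)$, take $z'=z$. Otherwise $I$ has a private successor $i'\notin M$. Its predecessor $i\in I$ is outside $\mathrm{cl}(M)$, since otherwise $i'$ would be private for $\mathrm{cl}(M)$. Apply the induction hypothesis to $I\setminus\{i\}$, and then set $z'_{i'}=z'_i-1$. This serves $i$. It does not affect the other groups of $I$, because $i'$ is private. The claim follows.

Now walk through the nodes, maintaining a vector $z\in Z_\nu$ that serves $\mathrm{cl}(M_\nu)$. Start at the node of condition 1, with all coordinates equal to $K^{h-1}-1$. At $\nu$, take $i$ and $M'$ from condition 2, and apply the claim with $M=M_\nu$ and $I=\mathrm{cl}(M')\cup\{i\}$. The new vector is still in $Z_\nu$. Condition 2 gives a node $\nu'$ of smaller rank, and the invariant holds there because $\mathrm{cl}(M_{\nu'})\subseteq\mathrm{cl}(M')$.

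A step is possible whenever $\min z\ge3W+1$, and it lowers $\min z$ by at most $3W+1$. The ranks allow at most $S$ steps. Hence $K^{h-1}\le(S+1)(3W+1)\le Sn$. ∎

## 5 Lower bounds

In both proofs, $S$ is the length of a given refutation. We may assume $S\le K^h=2^\lambda$.

### 5.1 Difference refutations

Here $m=1$. Each block is a single vertex, and points correspond bijectively to position vectors.

**Lemma 5.1.** Let $C$ be a line of a difference refutation. With probability at least $1-e^{-\lambda}$ over a random restriction, the truth value of $C$ at a point depends on at most $W$ coordinates of its position vector.

*Proof.* A *term* is an expression $x_j(u)\bmod2^b$ with $j\ge2$ and $1\le b\le k$. A literal about a mapping $l_j$ with $j\ge2$ has the form
$$f-g\ge c,\tag{2}$$
where $f$ and $g$ are terms for this $j$, or zero. The literals on selectors of $t_{u,j,b}$ with $b\ge1$ also have this form. Apart from links, all other literals are constant once the restriction is fixed. We disregard those, together with the literals (2) whose value is the same for all choices of digits.

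The support of (2) consists of the groups of its terms. The maximum of $f-g$ is attained by giving each vertex involved the vector zero or $(K-1,\dots,K-1)$. Thus (2), like a link literal, is made true with probability at least $1/(12h^2)$ by the choices within its support.

If $C$ has $\tau$ literals with pairwise disjoint supports, it becomes true at all points except with probability $(1-1/(12h^2))^\tau\le e^{-\lambda}$.

Otherwise, a set $M_0$ of at most $2\tau$ groups meets every support. The set $M_0$ and its neighbours comprise at most $34\tau$ groups, and they contain the supports of all link literals of $C$. It remains to treat the literals (2) with one term in $M_0$ and one *outer term* outside it.

Arrange these in lists according to the term in $M_0$ and its sign. A group has at most $3\lambda$ terms, so there are at most $12\lambda\tau$ lists. The literals of a list read $g+f_s\ge c_s$, where $g$ and the $f_s$ are now signed terms. Order them by decreasing value of $\max f_s-c_s$. If the restriction fixes $f_s$ at its maximum, then every later literal implies the $s$-th one, and all later literals can be deleted.

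Scan the lists in order. Keep each literal reached. If the group of its outer term has not been revealed, reveal the restriction on that group, and call this a *trial*. The trial succeeds if it fixes $f_s$ at its maximum, in which case we delete the rest of the list.

Conditional on the past, a trial succeeds with probability at least $1/(3h)$. If there are more than $72h\lambda\tau$ trials, then fewer than $12\lambda\tau$ of the first $72h\lambda\tau$ succeed. By the Chernoff bound, this has probability at most $e^{-3\lambda\tau}$. Otherwise the kept literals involve at most $34\tau+72h\lambda\tau\le W$ groups. ∎

**Theorem 5.2.** The definition $\mathcal D_{h,k,1}$ has size $K(hk)^{O(1)}$. For $R\ge K$, every difference refutation of $F_{h,k,1}$ has length at least $K^{h-1}/n$.

*Proof.* Since $Se^{-\lambda}<1$, some restriction satisfies the conclusion of Lemma 5.1 for every line. Take the lines as nodes, ranked by their index. Let $Z_\nu$ consist of the position vectors falsifying the line, and let $M_\nu$ be the set of coordinates on which this depends.

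The last line satisfies condition 1 of Lemma 4.4. For an input clause, Lemma 4.3 provides a group served by no vector of $Z_\nu$, so condition 2 holds vacuously. For a derived line, let $M'$ be the union of the sets of the line and its premises. Condition 2 then follows from the soundness of the inference. ∎

### 5.2 Separated refutations

A random restriction need not simplify an arbitrary predicate, so we use it only for the links. The other literals are handled by the partition method of Garg et al. (2018), applied with one factor for each level mapping. Put
$$m=Kn^4,\qquad \eta=\exp(-n^3/(8h)).$$

We need Janson's inequality (Janson et al. 2000, Chapter 2). Let a random subset of a finite set contain its elements independently, and let $A_s$ be the event that it includes a given nonempty set $B_s$. Put $\mu=\sum_s\Pr A_s$. Let $\sigma$ be the sum of $\Pr(A_s\cap A_t)$ over all ordered pairs with $B_s\cap B_t\ne\emptyset$, including those with $s=t$. Then the probability that no $A_s$ occurs is at most $\exp(-\mu^2/(2\sigma))$.

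The next lemma is a $K$-ary form of an argument of Lovett et al. (2022).

**Lemma 5.3.** Let $J\subseteq[n]$ and $Q\subseteq[m]^J$ be nonempty. Suppose that, for every nonempty $T\subseteq J$, at most a fraction $h(2/m)^{|T|}$ of $Q$ has any given restriction to $T$. For each $a\in Q$, fix a target $g_a\in\{0,\dots,K-1\}^J$. Say that $y$ *hits* $a$ if $y(i,a_i)=g_a(i)$ for all $i\in J$. Then a uniformly random $y:[n]\times[m]\to\{0,\dots,K-1\}$ hits no member of $Q$ with probability at most $\eta$.

*Proof.* Fix an entry $(i,c)$, and change $g_a(i)$ to 0 for all $a$ with $a_i=c$. This does not increase the probability of a hit. To see this, condition on the other entries of $y$. If some $a$ not using the entry is hit, or if no $a$ using it has all its other demands met, nothing changes. In the remaining case, the probability was at least $1/K$ and becomes exactly $1/K$.

We may therefore assume that all targets are zero. Apply Janson's inequality to the set of zeros of $y$. Classifying pairs $a,a'$ by the set $T$ on which they agree gives
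$$\frac{\sigma}{\mu^2}\le\sum_{T\ne\emptyset}K^{|T|}\,h(2/m)^{|T|}\le h\big((1+2K/m)^n-1\big)\le\frac{4hnK}{m}=\frac{4h}{n^3}.\qquad∎$$

**Theorem 5.4.** For $m=Kn^4$, the definition $\mathcal D_{h,k,m}$ has size $K^2(hk)^{O(1)}$. For $R\ge K$, every separated refutation of $F_{h,k,m}$ has length at least $K^{h-1}/n$.

*Proof.* We construct nodes as required by Lemma 4.4.

*Step 1: the links.* A line with $\tau$ link literals of pairwise disjoint supports is made true at all points by a random restriction, except with probability $e^{-\lambda}$. Fix a restriction that does this for all such lines, and ignore those lines. In every other line $t$, the supports of the link literals lie in a set $M_t$ of at most $34\tau$ groups, as in Lemma 5.1.

At a point, the mapping $l_1$ is a function of $a$, and for $j\ge2$ the mapping $l_j$ is a function of $y_j$. Every selector other than a link also depends on at most one component. The defined atoms and GFD levels are constant. Since the refutation is separated, the points falsifying all non-link literals of line $t$ form a product
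$$X\times Y_2\times\dots\times Y_h .$$

*Step 2: the nodes.* Process the lines in order, accumulating *rejected* values for each component. On reaching line $t$, first remove all values rejected so far from $X,Y_2,\dots,Y_h$.

Split $X$ into classes according to $a|_{M_t}$, and view each class as a subset of $[m]^{[n]\setminus M_t}$. While the remainder of a class has density greater than $2^{-\lambda-1}$, do the following. Choose a maximal set $T\subseteq[n]\setminus M_t$ on which at least a fraction $(2/m)^{|T|}$ of the remainder has a common restriction. The empty set qualifies, so $T$ exists. Split off the elements with this restriction as a *part* $P$, with *fixed set* $I=M_t\cup T$. When the process stops, reject the remainder.

The density of $P$ in $[m]^{[n]\setminus M_t}$ is at most $m^{-|T|}$ and greater than $2^{-\lambda-1}(2/m)^{|T|}$. So $|T|\le\lambda$, and $|I|\le W$. All elements of $P$ have the same restriction $\alpha$ to $I$. By maximality, for nonempty $T'\subseteq[n]\setminus I$,
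$$\text{at most a fraction }(2/m)^{|T'|}\text{ of $P$ has any given restriction to }T'.\tag{3}$$

For each part and each $j\ge2$, split $Y_j$ into *slices* according to $(y_j(i,\alpha_i))_{i\in I}$. A slice is *large* if its density among all functions $y_j$ exceeds $\eta$. Reject the members of all other slices. These rejections take effect from the next line on.

Consider the product of a part with one of its large slices for each $j$. On such a product, $a|_I$ and $z|_I$ are constant, and so are the link literals of line $t$. If these literals are all false, make the product a node $\nu$ of rank $t$. Put $M_\nu=I$, and let $Z_\nu$ consist of all position vectors with this value of $z|_I$.

The construction has two properties.

- **(a)** Every point in a node of rank $t$ falsifies line $t$, and none of its components was rejected at an earlier line.
- **(b)** If a point falsifies line $t$ and none of its components is rejected at lines $1,\dots,t$, then it lies in a node $\nu$ of rank $t$. The set $M_\nu$ depends only on $t$ and the component $a$.

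*Step 3: every node realizes all of its vectors.* We claim that the part $P$ of a node $\nu$ contains an element $a^*$ such that every $z\in Z_\nu$ is the position vector of a point in $\nu$ with first component $a^*$.

Let $J=[n]\setminus M_\nu$. Call $a\in P$ *bad for $j$* if some target $g_a\in\{0,\dots,K-1\}^J$ differs from $(y_j(i,a_i))_{i\in J}$ for every $y_j$ in the $j$-th slice of $\nu$. Suppose at least a fraction $1/h$ of $P$ is bad for $j$. By (3), the restrictions of the bad elements to $J$ satisfy the hypothesis of Lemma 5.3. The slice then has density at most $\eta$, a contradiction.

There are only $h-1$ indices $j$, so some $a^*\in P$ is bad for none. Given $z\in Z_\nu$, choose each $y_j$ in its slice so that it supplies the $j$-th digits of $z$ at $a^*$. These choices can be combined because $\nu$ is a product. This proves the claim.

*Step 4: condition 2.* Let $\nu$ have rank $t$. If line $t$ is an input clause, then Step 3, (a) and Lemma 4.3 give a group served by no vector of $Z_\nu$.

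Suppose line $t$ is derived. Let $M'$ be the union of $M_\nu$ and the fixed sets of the parts containing $a^*$ at its premises, where such parts exist. Then $|M'|\le3W$. For $z\in Z_\nu$, take the point given by Step 3. It falsifies line $t$, and hence a premise. By (a) and (b), it lies in a node $\nu'$ of that premise with $M_{\nu'}\subseteq M'$. In particular, $z\in Z_{\nu'}$.

*Step 5: condition 1.* The rejected values of $a$ have total density at most $S\,2^{-\lambda-1}\le1/2$. Fix an $a$ that is never rejected.

At each line, a slice of $Y_j$ is determined by $I$, $\alpha$ and the prescribed digits. There are at most $(1+mK)^n$ such choices. So the rejected values of $y_j$ have density at most $S(1+mK)^n\eta$. This is less than $K^{-n}$, because
$$\ln S+n\ln\big(K(1+mK)\big)\le\lambda+n(1+3\lambda+4\ln n)\le2n^2<\frac{n^3}{8h}.$$
Prescribing all values $y_j(i,a_i)$ leaves a set of density exactly $K^{-n}$. Hence every position vector belongs to a point with first component $a$ and no rejected component.

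These points falsify the empty clause. By (b), they lie in nodes of rank $S$ that all have the same set $M_\nu$. Add one node of rank $S+1$, with no groups and with all position vectors. It satisfies conditions 1 and 2, and Lemma 4.4 applies. ∎

## 6 Applications

The definitions of Section 4 have size at least $K$, so both theorems apply with $R=N$. Fixing $h$ and letting $k$ grow gives the first two statements below. Taking $k=1$ and letting $h$ grow gives the third.

**Corollary 6.1.** Consider $DL(\mathcal D)\cup\{r\}$, where $\mathcal D$ is a closed definition of size $N$ and $r$ is a false atom, with $R=N$ and with or without the strong constraints.

1. At fixed depth $2h\ge4$, difference refutations can require length $N^{h-1-o(1)}$. By Proposition 3.1, length $O(N^{h+1})$ always suffices.
2. At fixed depth $2h\ge4$, separated refutations can require length $N^{(h-1)/2-o(1)}$.
3. At unrestricted depth, separated refutations can require length $2^{N^{\Omega(1)}}$.

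Runs of DPLL(T) solvers are modelled by resolution with theory lemmas, possibly over new atoms (Robere et al. 2018). Every arithmetic constraint of the translation lies within one mapping, and so does every constraint obtained by adding such constraints along a path. Statement 1 thus applies to solvers that introduce atoms in this way. Statement 2 also covers arbitrary cuts and case splits within a mapping.

Statement 2 applies to SAT solvers as well. Suppose levels are written in binary or unary, and each difference constraint is replaced by the output of a circuit on its variables, with the usual clauses for the gates. Read each new propositional atom as the predicate that it computes. A resolution refutation then becomes a separated refutation of the same length.

If neither a level bound nor the strong constraints are imposed, a fixed depth already causes superpolynomial length.

**Corollary 6.2.** For $R=\infty$ and without the strong constraints, there are closed definitions of depth four and size $N$, with a false atom $r$, for which difference refutations of $DL(\mathcal D)\cup\{r\}$ have length $2^{\Omega(\sqrt N)}$.

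*Proof.* In $\mathcal D_{2,k,1}$, delete the $t$-atoms and their delay atoms, and replace $t_{u,2,k}$ by $r$ in the rule for $p_u$. The size becomes $O(k^2)$. Selecting $r$ requires only $l_1(p_u)\ge l_1(r)$, which holds when $u$ is not live. So Lemma 4.3 and the proof of Theorem 5.2 remain valid, and the length is at least $2^k/n$. ∎

## 7 Conclusions and related work

The translation with one level mapping per definition is small. But for a solver that keeps the mappings apart, the worst-case refutation length is $N^{\Theta(d)}$ when levels are bounded by $N$, however each mapping is represented. Joint comparisons remove this dependence on the depth.

The lower bounds concern the translation, and the hard definitions themselves are easy to evaluate directly. We do not cover preprocessing that changes the nesting, new atoms built from selectors, or constraints forcing a head to select its best available body atom. For separated refutations, a factor of two remains between the exponents of our bounds.

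Closed definitions correspond to parity games, and level mappings to the progress measures of Jurdziński (2000), whose algorithm has an exponential worst case. Heljanko et al. (2012) encode such measures in difference logic and SAT. Our bounds apply to every separated refutation of the translation, whatever search procedure finds it. To our knowledge, no such bound with an exponent growing with the depth was known. By contrast, parity games can be solved in quasi-polynomial time (Calude et al. 2017).

The lower bounds for DPLL(T) on diamond formulas, and their generalization by Hadarean et al. (2015), assume that no new atoms are introduced. A recent preprint (arXiv:2612.38111) proves exponential bounds for resolution over linear inequalities when the integer variables have no upper bounds. Theorem 5.4 allows bounded variables and arbitrary predicates, but requires separation.

The proof combines several known techniques. Using one mapping to choose the relevant atoms is a form of relativization (Dantchev and Riis 2003). Lemma 4.4 builds on expansion arguments for resolution width (Ben-Sasson and Wigderson 2001) and on ordering principles over expanders (Segerlind et al. 2004). That narrow proofs may have to be very deep was shown by Berkholz (2012), and de Rezende et al. (2024) combine such trade-offs with lifting. Section 5.2 adapts the lifting methods of Garg et al. (2018) and Lovett et al. (2022). Lifting with more than two factors was used by Göös et al. (2020).
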